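\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\Rbsc}{R_{\mathrm{BSC}}}

\title{The optimal rate of consensus averaging over noisy broadcast links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each node of a graph holds a real number and broadcasts one symbol per round. Every neighbor receives the symbol separately, through independent Gaussian noise, at signal-to-noise ratio $P$. We study the largest $R$ such that all nodes can learn the average to accuracy $2^{-nR}$ in $n$ rounds, with probability tending to one. For $B$-bit symbols we prove that $R=O(\min\{B,\log(1+\sqrt{BP})\})$ on every graph and for every interactive protocol. We attain this order on graphs made of linked cliques that are large enough in terms of $B$ and $P$, a class that includes large complete graphs. There $R=(\frac12+o(1))\log B$ for fixed $P$, although decoding link by link gives $O(1)$ and the cut-set bound can be as large as $B$. For binary symmetric links and large enough cliques, the optimal rate is of the order of the square root of the link capacity. For unquantized symbols and fixed $P$, the rate on the complete graph with $m$ nodes lies between $(\frac12-o(1))\log\log\log m$ and $\frac12\log\log m+O(1)$; we do not close this last gap.
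\end{abstract}

\section{Introduction}

In the distributed averaging problem, the nodes of a network must agree on the mean of their measurements by talking to their neighbors. Rajagopal and Wainwright~\cite{RW} studied it in a form suited to wireless networks. A node offers the same value to all of its neighbors, possibly after quantizing it to $B$ bits. Noise enters either at the node, so that all neighbors get the same corrupted copy, or on the edges, so that they get independent copies. They analyzed a damped linear update whose disagreement has variance of order $1/n$ after $n$ rounds, and obtained different variance expressions for the two kinds of noise. With edge noise, such updates do not conserve the sum, and their limit is a random perturbation of the average~\cite{KM}. This leaves a basic question: how fast can \emph{any} protocol reach the true average, and how much do the independent copies help?

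Much more is known for point-to-point links. Noorshams and Wainwright~\cite{NW} improved the dependence on the graph. Coding makes the time polylogarithmic~\cite{CCFG} or logarithmic~\cite{SH} in the inverse accuracy. Converses based on cuts are given in~\cite{ASD,XR}, and rates for computing sums are studied in~\cite{JWG,ZS}. Broadcasting creates a wide gap between the available bounds. If every link is decoded separately, the rate is at most the capacity of one link. But many neighbors together observe a broadcast almost perfectly, so in a dense graph the cut-set bound hardly depends on the noise. With binary symmetric links, this is the noisy broadcast network of El Gamal~\cite{EG}. The work on that model~\cite{Gal,KMa,GKS} counts the broadcasts needed for one-bit inputs at a fixed noise level, rather than the rate for long inputs.

We show that both bounds are wrong by unbounded factors, and we determine the order of the optimal rate for quantized symbols. There are two parts:
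\begin{itemize}
\item A strong converse for every graph and every interactive protocol. Up to an additive constant in the rate, all the independent copies of a $B$-bit broadcast are worth no more than $B+1$ copies in one place.
\item A protocol of matching order for graphs made of large cliques. It pools the observations of many listeners, although no listener's report is ever decoded individually.
\end{itemize}
To our knowledge, neither a converse of smaller order than the cut-set bound, nor a rate of larger order than the link capacity, was known for this problem.

The converse uses Borell's reverse hypercontractivity~\cite{Bor,MOS}. Its use for coding converses is due to Liu, van Handel and Verd\'u~\cite{LHV}. Liu and \"Ozg\"ur~\cite{LO} applied it to a single relay, following the geometric argument of~\cite{WBO}. Goyal, Kindler and Saks~\cite{GKS} exploited the fact that a listener's few broadcasts must be shared among all the nodes it hears. Our contribution is an inequality that holds for each interactive transcript and can be averaged over all sources at once. The protocol borrows voting on a noisy count from~\cite{KMa,GKS}, estimation from the type of many transmissions from~\cite{MT}, and linear hashing of sums from~\cite{KoMa,NG}. Combining these, so that a vote costs one bit of the transmit alphabet however noisy the links are, gives the matching rate.

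Section~\ref{SecSetup} defines the models. Section~\ref{SecMain} states the two theorems and derives their consequences. Section~\ref{SecProof} proves the theorems, and Section~\ref{SecDiscuss} lists what remains open.

\medskip
\noindent{\bf Comment on notation:} We write $\log$ for the binary logarithm and $\ln$ for the natural one. The standard normal distribution function is $\Phi$, and $D(\cdot\|\cdot)$ is relative entropy in nats. Constants $c,C>0$ are universal unless stated otherwise, and may change from line to line.

\section{Problem set-up}
\label{SecSetup}

\subsection{Protocols and rates}

Let $G=(V,E)$ be an undirected graph with $m\ge2$ nodes, and let $\mathcal N(i)$ be the set of neighbors of $i$. Node $i$ holds $x(i)\in[-1,1]$, and $\xbar=\frac1m\sum_i x(i)$.

In round $t=1,\dots,n$, node $i$ broadcasts one symbol $u_t(i)$. Each neighbor $j$ receives its own noisy version $y_t(i,j)$, and signals from different senders do not interfere. The symbol $u_t(i)$ may be any measurable function of $x(i)$, the signals that $i$ received before round $t$, and a shared random seed independent of the inputs and the noise. At the end, node $i$ outputs an estimate $\theta^n(i)$. The protocol may depend on $G$ and on the noise law. Memory and computation are unrestricted.

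A rate $R$ is \emph{achievable} if there are protocols of every large length $n$ with
\[
\sup_{x\in[-1,1]^V}\prob\Big(\max_i|\theta^n(i)-\xbar|>2^{-nR}\Big)\longrightarrow0 .
\]
The optimal rate is the supremum of the achievable rates. It counts the correct binary digits gained per round.

\subsection{Communication and noise models}

\noindent{\bf Bit-constrained symbols with edge noise:} The symbol $u_t(i)$ is one of $2^B$ equally spaced points from $-\sqrt P$ to $\sqrt P$, and
\begin{equation}
\label{EqnGauss}
y_t(i,j)=u_t(i)+z_t(i,j),
\end{equation}
where the $z_t(i,j)$ are independent standard normal variables. The optimal rate is $R_B(G)$.

\medskip
\noindent{\bf Analog symbols with edge noise:} The links are as in~\eqref{EqnGauss}. The symbols are real numbers with $\sum_t u_t(i)^2\le nP$ for every node, whatever it receives. The optimal rate is $R_\infty(G)$.

\medskip
\noindent{\bf Binary symmetric links:} The symbols are bits, and each received copy is flipped independently with probability $(1-\gamma)/2$, where $0<\gamma<1$. One link has capacity $\Theta(\gamma^2)$. The optimal rate is $\Rbsc(G)$.

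\medskip
For comparison, suppose that the noise is at the nodes, so that $z_t(i,j)$ does not depend on $j$. The rest of the network then learns $x(i)$ through one Gaussian channel with feedback. Hence the rate is at most $\frac12\log(1+P)$ on every graph~\cite{CT}.

\section{Main results and consequences}
\label{SecMain}

\subsection{Statement of main results}

\begin{theorem}[Converse]
\label{ThmConv}
Consider any graph and any protocol of length $n$ over the links~\eqref{EqnGauss}. Suppose that the sequence sent by each node always lies in a fixed set of at most $2^{nB}$ sequences, each of energy at most $nP$. Let the inputs be independent and uniform on $[-1,1]$, and let $p=\prob(\max_i|\theta^n(i)-\xbar|\le\delta)$. Then $p\le m\delta\,2^{nB}$. Moreover, for every $\tau>1$,
\begin{equation}
\label{EqnConv}
p^{\,1+\frac1{m(\tau-1)}}\le m\delta\,2^{nU(\tau)},
\qquad\text{where}\quad
U(\tau)=\frac12\log(1+\tau P)+\frac B{\tau-1}.
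\end{equation}
\end{theorem}

Thus $R_B(G)\le\min\{B,\inf_\tau U(\tau)\}$, and above this rate the success probability vanishes exponentially. Neither the degrees nor the number of nodes appear in $U$.

Call a graph \emph{$N$-thick} if its nodes can be partitioned into cliques of size at least $N$ that are connected to one another in the following sense. Two cliques are linked if all edges between them are present, and these links must form a connected graph on the cliques.

\begin{theorem}[Achievability]
\label{ThmAch}
There is a universal constant $c_0>0$ with the following property. Let $b\le B$, $r$ and $L$ be positive integers with
\begin{equation}
\label{EqnCond}
4^b\le c_0\,rLP .
\end{equation}
For every $\eta\in(0,1)$ there is an $N=N(b,B,r,L,P,\eta)$ such that every $N$-thick graph satisfies
\[
R_B(G)\ge(1-\eta)\,\frac{b-\frac12}{r+L/B},
\]
with failure probability exponentially small in $n$. If $r=1$ and $L\le B$, one can take $\log N\le C(P,\eta)\,4^B$. The same rate bound holds for $\Rbsc(G)$, with $b=B=1$ and with $\gamma^2$ in place of $P$.
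\end{theorem}

In the protocol, a $b$-bit digit is repeated $r$ times, and each listener then casts $L$ one-bit votes about what it heard. The votes take $L/B$ rounds and raise the signal-to-noise ratio to order $rLP$. The two costs add, while the two gains multiply. This is the origin of the square root in the results below.

\subsection{Some consequences}

\begin{corollary}[Optimal rate for quantized symbols]
\label{CorMain}
The upper bounds below hold on every graph. The lower bounds hold on every $N$-thick graph, once $N$ is large enough in terms of $B$ and $P$, or of $\gamma$.
\begin{enumerate}
\item[(a)] For all $B\ge1$ and $P>0$,
\[
c\min\{B,\log(1+\sqrt{BP})\}\le R_B(G)\le\tfrac52\min\{B,\log(1+\sqrt{BP})\}.
\]
\item[(b)] For fixed $P$ and $B\to\infty$,
\[
\tfrac12\log B-\tfrac12\log\log B-O(1)\le R_B(G)\le\tfrac12\log B+O(1).
\]
\item[(c)] For all $\gamma\in(0,1)$, we have $c\gamma\le\Rbsc(G)\le5\gamma$.
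\end{enumerate}
\end{corollary}

\begin{proof}
(a) Put $s=\sqrt{BP}$. If $s\le1$, take $\tau=1+\sqrt{B/P}$. Then $\tau P\le2s$, so
\[
U(\tau)\le s\log e+s\le\tfrac52s\le\tfrac52\log(1+s).
\]
If $s\ge1$, take $\tau=1+B$. Then $U(\tau)\le\frac12\log(1+2s^2)+1\le\frac52\log(1+s)$.

For the lower bound, take $\eta=\frac12$. If $c_0s^2\ge4$, choose $r=1$, $L=B$ and $b=\min\{B,\lfloor\frac12\log(c_0s^2)\rfloor\}$. The rate is at least $b/8$. Otherwise choose $b=1$, $r=\lceil2/(s\sqrt{c_0})\rceil$ and $L=rB$. The rate is at least $1/(8r)\ge cs$.

(b) For the upper bound, take $\tau=1+B$. For the lower bound, take $r=1$, $L=\lceil B/\log B\rceil$, $b=\lfloor\frac12\log(c_0LP)\rfloor$ and $\eta=1/\log B$.

(c) A binary symmetric link is obtained from~\eqref{EqnGauss} with $B=1$ by keeping only the sign of the output, where $\Phi(\sqrt P)=(1+\gamma)/2$. If $\gamma\le\frac12$, then $\sqrt P\le2\gamma\le1$, and the calculation in (a) gives $\Rbsc\le5\gamma$. If $\gamma>\frac12$, use $\Rbsc\le B=1$. For the lower bound, take $r=L=\lceil2/(\gamma\sqrt{c_0})\rceil$.
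\end{proof}

Running the protocol afresh with lengths $2,4,8,\dots$ also gives exact consensus almost surely. Indeed, at time $n$ the last completed run has length at least $n/4$, and the failure probabilities are summable. By the Borel--Cantelli lemma, the error eventually decays with a quarter of the stated exponent.

The next proof, and one step of Section~\ref{SecProofAch}, use the bound
\begin{equation}
\label{EqnBall}
\Big|\Big\{k\in\mathbb Z^n:\sum_t|k_t|\le\lambda n\Big\}\Big|\le\big[(1+2\lambda)(1+1/\lambda)^\lambda\big]^n .
\end{equation}
It follows by summing $\zeta^{\sum_t|k_t|-\lambda n}$ over $\mathbb Z^n$ with $\zeta=\lambda/(1+\lambda)$.

\begin{corollary}[Analog symbols]
\label{CorAnalog}
Fix $P$. Every graph with $m$ nodes has $R_\infty(G)\le\frac12\log\log m+O(1)$. As $N\to\infty$, every $N$-thick graph has $R_\infty(G)\ge(\frac12-o(1))\log\log\log N$.
\end{corollary}

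\begin{proof}
Given an analog protocol, round each symbol toward zero to a multiple of $1/m$ just before it is sent, and leave all other rules unchanged. By~\eqref{EqnBall} with $\lambda=m\sqrt P$, the new protocol satisfies the hypothesis of Theorem~\ref{ThmConv} with $B=\log(e(1+2m\sqrt P))$.

There are at most $m^2n$ received signals, and rounding moves the conditional mean of each by at most $1/m$. The likelihood ratio of the old law of these signals to the new one therefore has second moment at most $e^n$ under the new law. By Cauchy--Schwarz, the old and new success probabilities satisfy $p'\ge p^2e^{-n}$. Apply~\eqref{EqnConv} to $p'$ with $\tau=1+B$, where the exponent on the left is at most $2$. This gives
\[
R_\infty(G)\le\tfrac12\log(1+P+BP)+1+2\log e=\tfrac12\log\log m+O(1).
\]

For the lower bound, $R_\infty\ge R_B$ for every $B$. Fix $\eta$, let $B=\lfloor\frac12\log(\log N/C(P,\eta))\rfloor$, and choose $r,L,b$ as in Corollary~\ref{CorMain}(b). The rate is at least $(1-\eta)(\frac12-o(1))\log B$, and $\eta$ is arbitrary.
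\end{proof}

\subsection{Scaling behavior for specific graph classes}

The complete graph is $m$-thick. The table compares the known bounds with our results on this graph as $m\to\infty$, with $P$ fixed in the first and last rows.

\begin{center}
\begin{tabular}{l|ccc}
Model & Link capacity & Optimal rate & Cut-set bound\\ \hline
$B$ bits, $B$ large & $\Theta(1)$ & $(\frac12+o(1))\log B$ & $B$\\
$B$ bits, $BP\le1$ & $\Theta(P)$ & $\Theta(\sqrt{BP})$ & $B$\\
Binary symmetric & $\Theta(\gamma^2)$ & $\Theta(\gamma)$ & $1$\\
Analog & $\Theta(1)$ & unbounded, $O(\log\log m)$ & $\frac12\log(1+(m-1)P)$
\end{tabular}
\end{center}

With node noise, the rate cannot exceed the order shown in the link capacity column. Edge noise is therefore better by an unbounded factor.

A ring with $m\ge N$ in which each node hears all nodes within distance $4N$ is $N$-thick. A random geometric graph on the unit square with radius $C\sqrt{(\log m)/m}$, for $C$ large, is $\Omega(\log m)$-thick with high probability. To see this, tile the square with cells of side about a third of the radius. Corollary~\ref{CorMain} thus gives the same order of rate on these graphs as on the complete graph, although their spectral gaps tend to zero.

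\section{Proofs of the theorems}
\label{SecProof}

\subsection{Proof of Theorem~\ref{ThmConv}}

We replace one node by a source that ignores its input. All of that node's neighbors hear one common signal through slightly reduced noise. The loss in probability is controlled by how much the neighbors reveal about the noise on their links from that node. For a typical node, this is at most $nB$ bits in total.

Let $\mu$ be the standard Gaussian measure on $\real^n$. For $0<\rho<1$, define
\[
T_\rho f(\nu)=\int f\big(\rho\nu+\sqrt{1-\rho^2}\,z\big)\,\mu(dz).
\]
Borell's inequality~\cite{Bor,MOS} states that $\|T_\rho f\|_\beta\ge\|f\|_\alpha$ for $f\ge0$, whenever $\beta\le\alpha<1$ and $\rho^2\le(1-\alpha)/(1-\beta)$. Here $\|f\|_\alpha=(\int f^\alpha d\mu)^{1/\alpha}$ and $\|f\|_0=\exp\int\ln f\,d\mu$.

\begin{lemma}
\label{LemRHC}
If $f$ is a bounded probability density with respect to $\mu$, and $\rho^2=1/\tau$, then
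\[
\int\ln T_\rho f\,d\mu\ge-\frac1{\tau-1}\int f\ln f\,d\mu .
\]
\end{lemma}

\begin{proof}
Take $\beta=0$ and $\alpha=1-\rho^2$. The left side is at least $\alpha^{-1}\ln\int_{f>0}f^{-\rho^2}f\,d\mu$. By Jensen's inequality under the measure $f\,d\mu$, this is at least $-(\rho^2/\alpha)\int f\ln f\,d\mu$.
\end{proof}

It suffices to prove the theorem for each value of the seed, since we can then average using Jensen's inequality. So assume that the protocol is deterministic.

\medskip
\noindent{\bf Step 1: product form.} Fix the inputs. A transcript is a list $u=(u_j)_{j\in V}$ of admissible sequences $u_j\in\real^n$. For $s\in\real$, let $\mathcal A_j(u_j,s)$ be the set of received arrays on which node $j$ sends $u_j$ and outputs a value within $\delta$ of $s$. This set depends on the inputs only through $x(j)$. Write $z_{ij}\in\real^n$ for the noise on the link from $i$ to $j$, and define
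\[
\mathcal E_j=\big\{(u_i+z_{ij})_{i\in\mathcal N(j)}\in\mathcal A_j(u_j,\xbar)\big\},
\qquad F_j=\prob(\mathcal E_j).
\]
By induction on the rounds, the protocol produces $u$ and succeeds at all nodes if and only if all the events $\mathcal E_j$ occur. These events involve disjoint sets of noise variables. So the probability of this outcome is
\[
p(u)=\prod_jF_j .
\]

Suppose that $p(u)>0$. Let $f_{ij}\le1/F_j$ be the density of $z_{ij}$ given $\mathcal E_j$, with respect to $\mu$, and put $a_{ij}=\int f_{ij}\ln f_{ij}\,d\mu$. Conditioning on $\mathcal E_j$ changes the law of $(z_{ij})_{i\in\mathcal N(j)}$ by relative entropy $\ln(1/F_j)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence $\sum_{i\in\mathcal N(j)}a_{ij}\le\ln(1/F_j)$. With $A_i=\sum_{j\in\mathcal N(i)}a_{ij}$, summing over $j$ gives
\begin{equation}
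\label{EqnBudget}
\sum_iA_i\le\ln\frac1{p(u)} .
\end{equation}

\medskip
\noindent{\bf Step 2: replacing one node.} Fix $i$, and let $\rho^2=1/\tau$. For $v\in\real^n$, consider a modified network in which node $i$ sends $v$ regardless of what it knows, and its outgoing links have noise variance $1-\rho^2$. Let $H_i(v;u_{-i},s)$ be the probability that the other nodes send $u_{-i}=(u_j)_{j\ne i}$ and all output values within $\delta$ of $s$. Put
\[
Q_i(u_{-i},s)=\int H_i(v;u_{-i},s)\,\varphi(dv),\qquad \varphi=N\big(0,(P+\rho^2)I_n\big).
\]
The function $Q_i$ does not depend on $x(i)$. Any given outputs of the other nodes are within $\delta$ of a set of values $s$ of length at most $2\delta$, so $\int\sum_{u_{-i}}Q_i(u_{-i},s)\,ds\le2\delta$. Given the other inputs, $\xbar$ has density at most $m/2$. Therefore
\begin{equation}
\label{EqnQ}
\expec_x\sum_{u_{-i}}Q_i(u_{-i},\xbar)\le m\delta .
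\end{equation}

The product form of Step 1 also holds in the modified network. If $v=u_i+\rho\nu$, each neighbor $j$ of $i$ receives $u_i$ plus the noise $\rho\nu+\sqrt{1-\rho^2}\,z_{ij}$. It follows that
\[
H_i(u_i+\rho\nu;u_{-i},\xbar)=\prod_{j\ne i}F_j\prod_{j\in\mathcal N(i)}T_\rho f_{ij}(\nu).
\]
Let $\varphi'=N(u_i,\rho^2I_n)$. The energy constraint gives
\[
D(\varphi'\|\varphi)=\frac n2\ln(1+\tau P)+\frac{\|u_i\|^2-nP}{2(P+\rho^2)}\le\frac n2\ln(1+\tau P).
\]
By Jensen's inequality, $\ln\int H_i\,d\varphi\ge\int\ln H_i\,d\varphi'-D(\varphi'\|\varphi)$. Applying Lemma~\ref{LemRHC} to each $f_{ij}$, we obtain
\begin{equation}
\label{EqnKey}
\ln\big(F_i\,Q_i(u_{-i},\xbar)\big)\ge\ln p(u)-\frac{A_i}{\tau-1}-\frac n2\ln(1+\tau P).
\end{equation}

\medskip
\noindent{\bf Step 3: averaging over the nodes.} Let $\kappa=1/(m(\tau-1))$. Average~\eqref{EqnKey} over $i$, and use~\eqref{EqnBudget} and the inequality of arithmetic and geometric means. The result is
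\begin{equation}
\label{EqnPoint}
p(u)^{1+\kappa}\le(1+\tau P)^{n/2}\,\frac1m\sum_iF_i\,Q_i(u_{-i},\xbar).
\end{equation}
This also holds when $p(u)=0$.

For fixed $u_{-i}$, the events $\mathcal E_i$ belonging to different $u_i$ are disjoint, so $\sum_{u_i}F_i\le1$. Summing~\eqref{EqnPoint} over $u$ and using~\eqref{EqnQ} gives
\[
\expec_x\sum_up(u)^{1+\kappa}\le m\delta\,(1+\tau P)^{n/2}.
\]
There are at most $2^{mnB}$ transcripts, and $\expec_x\sum_up(u)=p$. By convexity, the left side is at least $p^{1+\kappa}2^{-\kappa mnB}$. This proves~\eqref{EqnConv}.

Finally, fix $i$ and $u_i$, and use $p(u)\le\prod_{j\ne i}F_j$. This product is a probability in the network where node $i$ sends the fixed sequence $u_i$ over the original links. The argument for~\eqref{EqnQ} gives $\expec_x\sum_{u_{-i}}p(u)\le m\delta$. Summing over $u_i$ shows that $p\le m\delta\,2^{nB}$. \qed

\subsection{Proof of Theorem~\ref{ThmAch}}
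\label{SecProofAch}

Let $q=2^b$. Each node expands $(x(i)+1)/2$ in base $q$ and keeps $T$ digits. We first compute noisy digit sums within each clique, then make them exact, and finally add them across cliques. Throughout, $T\to\infty$ with the graph and all other parameters fixed, and $T$ is a multiple of $B$. We allow an overhead of $O(\eta)T$ rounds and rescale $\eta$ at the end.

Let $C_0>0$ be the capacity of one link used with its two extreme symbols. To \emph{publish} a message is to broadcast it with a channel code of rate at most $C_0/2$. All nodes can publish at the same time. Every such code below has length proportional to $T$, so all neighbors decode all messages except with probability exponentially small in $T$. We may therefore analyze the execution in which all published messages arrive correctly.

\subsubsection{Noisy digit sums}

Consider a clique with $g\ge N$ nodes. Split it into $L$ groups, with sizes between $g/(2L)$ and $2g/L$. Split the digit positions into frames of $B$ positions each. A frame has $BL$ \emph{targets}: for each group and each position, the sum $S$ of that group's digits in that position.

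Each frame has a \emph{panel} of $h=\lceil\sqrt g\,\rceil$ nodes, and the other $g'\ge g/2$ nodes are its \emph{voters}. Panels are assigned cyclically, so that each node serves on at most $2T/(B\sqrt g)+1$ of them. Each of the following four steps is completed for all frames before the next begins.

\begin{enumerate}
\item \emph{Send.} Every node broadcasts each digit $r$ times. A digit $k$ is sent as $-\sqrt P+k\Delta$, where $\Delta$ is $2^{B-b}$ times the spacing of the alphabet. Thus $2\sqrt P/q\le\Delta\le2\sqrt P$. On binary links the digit itself is sent.

For each target, node $j$ adds the signals it received from that group and rescales the result to an unbiased estimate $w_j$ of $S$. A node in the group simulates a noisy link from itself. The $w_j$ are independent across nodes, and their common law depends on the digits only through $S$. Their variance is at most
\[
\sigma^2=\frac{\text{group size}}{r\Delta^2},
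\]
where we put $\Delta=\gamma$ for binary links. By~\eqref{EqnCond}, $\sigma^2\le c_0g/2$. Also $\sigma\ge1$ when $N$ is large.

\item \emph{Set a reference.} For each target, every panel member publishes the integer in $[0,gq]$ nearest to its $w_j$. Let $M$ be the lower median of these integers.

\item \emph{Vote.} For each target, every voter draws a bit that equals $1$ with probability $\Phi((w_j-M)/\sigma)$. It packs its $BL$ bits into $L$ symbols of $B$ bits each, and broadcasts these symbols once, without coding.

\item \emph{Tally.} For each target, every panel member applies the function $\psi$ of Lemma~\ref{LemLink}(a) below to the symbol carrying each voter's bit, as received. It publishes the sum over the voters, rounded to an integer. Let $\widehat F$ be the mean of the $h$ published sums, divided by $g'$.
\end{enumerate}

Given $M$, the votes for a target are independent, with mean
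\[
F_M(S)=\expec\,\Phi\big((w_j-M)/\sigma\big),
\]
where the expectation is over $w_j$ with $M$ held fixed. The nodes know the function $F_M$. The next lemma, proved in Appendix~\ref{AppLink}, contains the facts about the links that we need.

\begin{lemma}
\label{LemLink}
\begin{enumerate}
\item[(a)] Label the symbols by $B$-bit strings. For each bit position there is a function $\psi$ of the link output, with $|\psi|\le\Psi$, whose expectation equals that bit of the transmitted symbol. For Gaussian links one can take $\Psi=2^B\exp(5\cdot4^B/P)$. For binary links one can take $\Psi=1/\gamma$.
\item[(b)] If $\sigma\ge1$, and $S$ and $S+1$ are possible values of a target within $3\sigma$ of $M$, then $F_M(S+1)-F_M(S)\ge c/\sigma$.
\end{enumerate}
\end{lemma}

Every node now takes $\widehat S$ to be the possible value of the target, within $3\sigma$ of $M$, for which $F_M(\widehat S)$ is closest to $\widehat F$. If there is no such value, it takes $\widehat S=0$.

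By Chebyshev's inequality, each integer published in step 2 is within $3\sigma$ of $S$ with probability at least $3/4$. By Hoeffding's inequality, $|M-S|\le3\sigma$ except with probability $e^{-h/8}$.

The error in $\widehat F$ has three sources: the randomness of the votes, the link noise in step 3, and rounding. The link noise is independent over all pairs of a voter and a panel member. If $h\ge\Psi^2$, then
\[
\expec\big[(\widehat F-F_M(S))^2\mid M\big]\le3\Big(\frac1{4g'}+\frac{\Psi^2}{g'h}+\frac1{4g'^2}\Big)\le\frac Cg .
\]
When $|M-S|\le3\sigma$, we have $|F_M(\widehat S)-F_M(S)|\le2|\widehat F-F_M(S)|$. Lemma~\ref{LemLink}(b) therefore gives
\begin{equation}
\label{EqnErr}
\expec|\widehat S-S|\le\frac{C\sigma}{\sqrt g}+gq\,e^{-h/8}\le C\sqrt{c_0}+gq\,e^{-h/8}\le\frac1{80},
\end{equation}
for a small universal $c_0$ and large $N$.

For any fixed digits, the errors are bounded and are independent across frames. By Hoeffding's inequality, except with probability exponentially small in $T$, every group satisfies
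\begin{equation}
\label{EqnL1}
\sum_{t=1}^T|\widehat S_t-S_t|\le T/40,
\end{equation}
where $t$ runs over the digit positions.

Steps 1 and 3 take $(r+L/B)T$ rounds. In steps 2 and 4, each node publishes $O(TL\log(gq\Psi)/\sqrt g)$ bits. For large $N$, these steps fit into $\eta T$ rounds. The noise level thus affects the cost of voting only through the small panels, whose work is shared by the whole clique.

\subsubsection{Exact digit sums}

By~\eqref{EqnBall} with $\lambda=1/20$, at most $2^{0.4T}$ vectors $d\in\mathbb Z^T$ have $\|d\|_1\le T/20$. Choose a prime $\pi$ between $2^{T/2-1}$ and $2^{T/2}$. For large $T$, each such $d\ne0$ is nonzero modulo $\pi$. A uniformly random $a\in\mathbb Z_\pi^T$ then satisfies $a\cdot d\equiv0$ with probability $1/\pi$. By the union bound, we can fix an $a$ for which this happens for none of these $d$.

Node $i$ computes the hash $a\cdot k_i\bmod\pi$ of its digit vector $k_i$, and writes it with $\lceil T/(2b)\rceil$ digits in base $q$. The exact group sums of these new digits determine $a\cdot(S_1,\dots,S_T)\bmod\pi$. Together with~\eqref{EqnL1}, this determines $(S_1,\dots,S_T)$, because two candidates would differ by a vector $d$ as above.

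We have reduced the problem of exact digit sums of length $T$ to the same problem of length $\lceil T/(2b)\rceil$. Pad this length to a multiple of $B$ and repeat. After a number of repetitions that does not depend on $T$, the remaining digits are so few that every node can publish all of them in $\eta T$ rounds. Decoding from the last level back to the first gives all nodes of the clique the exact digit sums. The total number of rounds is at most
\begin{equation}
\label{EqnTime}
\frac{(r+L/B+\eta)\,T}{1-1/(2b)}+\eta T+O(1).
\end{equation}
All cliques do this in parallel.

\subsubsection{Adding across cliques}

Cut the digit positions into $m$ consecutive chunks. The sum of the numbers represented by one chunk, over any set of nodes, is an integer with at most $b\lceil T/m\rceil+\log m+1$ bits. Choose a rooted spanning tree of linked cliques; its depth is less than $m$. Add the chunks toward the root and send the totals back, pipelining the $m$ chunks. This takes at most $4m$ stages.

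In each stage, a clique passes on at most one such integer. All of its nodes know this integer, so each publishes a fraction at most $1/N$ of it, and all nodes of the linked cliques decode every piece. The total time is $O(bT/(NC_0))+O(1)$, which is at most $\eta T$ when $N$ and $T$ are large.

Every node now knows $\xbar$ to within $2\cdot2^{-bT}$, except with probability exponentially small in $T$, uniformly in the inputs. Dividing $bT$ by the total time, and using~\eqref{EqnTime}, gives the claimed rate after rescaling $\eta$.

It remains to bound $N$. We required, for all $g\ge N$, that $g\ge C(L+rLP)$, that $\sqrt g\ge\Psi^2$, that $gq\,e^{-\sqrt g/8}$ be small, and that
\[
\frac{L\log(gq\Psi)}{C_0\sqrt g}+\frac b{C_0g}\le c\eta .
\]
If $r=1$ and $L\le B$, Lemma~\ref{LemLink}(a) shows that all of these hold once $\log g\ge C(P,\eta)\,4^B$. \qed

\section{Discussion}
\label{SecDiscuss}

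For quantized broadcasts with independent receiver noise, we have found the optimal rate of consensus up to a universal factor on graphs made of large enough cliques. For fixed $P$ and large $B$ we have also found its leading constant. The limit comes from the listeners, each of whom has only $B$ bits per round to describe everything it hears.

Several questions remain open. For analog symbols, the bounds of Corollary~\ref{CorAnalog} differ by an exponential. Closing the gap seems to require knowing how many bits of a real-valued broadcast can usefully carry votes. Our construction uses order $\log\log m$ bits, whereas the converse allows order $\log m$. The cliques needed for Gaussian links are very large, so Theorem~\ref{ThmAch} identifies a limit and is not a practical design. It also controls the probability of a large error, and we have not shown that the mean-squared error has the same exponent. Finally, the protocol needs many listeners with common neighbors. We do not know whether any comparable gain is possible on graphs of large degree and large girth.

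\appendix

\section{Proof of Lemma~\ref{LemLink}}
\label{AppLink}

(a) For binary links, take $\psi(y)=(y-(1-\gamma)/2)/\gamma$.

For Gaussian links, let $K=2^B$, and write the symbols as $-\sqrt P+kd$ for $0\le k<K$, where $d=2\sqrt P/(K-1)$. Let $f(k)\in\{0,1\}$ be the desired bit. Put $\omega_l=2\pi l/(Kd)$ for $0\le l<K$. The discrete Fourier expansion of $f$ reads $f(k)=\sum_l\hat f_l\,e^{\mathrm i\omega_lkd}$, with $|\hat f_l|\le1$. Define
\[
\psi(y)=\operatorname{Re}\sum_l\hat f_l\,e^{\omega_l^2/2}\,e^{\mathrm i\omega_l(y+\sqrt P)} .
\]
Since $\expec e^{\mathrm i\omega z}=e^{-\omega^2/2}$ for standard normal $z$, the expectation of $\psi(y)$ is $f(k)$. The bound on $|\psi|$ follows from $\omega_l\le\pi K/\sqrt P$.

(b) For Gaussian links, $w_j$ has law $N(S,\sigma^2)$. Hence $F_M(S)=\Phi((S-M)/(\sqrt2\,\sigma))$, and the claim follows.

For binary links, $w_j$ is a constant plus $\varepsilon=1/(r\gamma)$ times the number of ones received, and $\varepsilon\le\sigma$. Raising $S$ by one changes $r$ transmitted bits from $0$ to $1$. Make these changes one at a time. Each raises by $\gamma$ the probability that one received bit equals $1$. Let $w'$ be the value of $w_j$ with that received bit set to $0$. The expected vote increases by
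\[
\gamma\,\expec\Big[\Phi\Big(\frac{w'+\varepsilon-M}\sigma\Big)-\Phi\Big(\frac{w'-M}\sigma\Big)\Big].
\]
The mean of $w'$ is within $1+\varepsilon\le2\sigma$ of $S$, and its variance is at most $\sigma^2$. So $|w'-M|\le7\sigma$ with probability at least $3/4$. The increase is therefore at least $\frac34\gamma\,\Phi'(8)\,\varepsilon/\sigma=c/(r\sigma)$. Summing over the $r$ changes completes the proof. \qed

\end{document}
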